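\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\he}{\widehat{\eta}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\IF}{\mathcal{IF}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\tolaw}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{\textbf{Exact asymptotic level and power of Wald-type tests in GLM with random design under arbitrary contamination}}
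\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wald-type tests based on minimum density power divergence estimators in generalized linear models (GLMs) with stochastic covariates. Their non-central chi-square limit is known under contamination at one fixed point. We extend it to every contaminating distribution, with no moment condition, at almost every parameter value, and show that ``almost'' cannot be dropped. We also find the exact worst-case limit over all positions of the outliers. The estimates attainable with $q=o(n)$ outliers asymptotically fill an ellipsoid, which determines the largest level, the smallest power, and a corrected statistic whose worst-case null limit is exactly chi-square. Unless an explicit orthogonality condition holds, one outlier changes the limiting level. For Poisson regression with one unrestricted covariate and tuning parameter $0<\alpha<1$, the critical number of outliers is $(\sqrt n/\log n)^{\alpha}$, and we obtain the limit law at this threshold.
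\end{abstract}

\section{Introduction\label{sec1}}

A robust parametric test should not allow a small part of the sample to decide its outcome. The analyst knows neither where the outlying observations lie nor how they arose, so a guarantee is most useful when it covers all their possible positions. In regression with stochastic covariates, these include points of arbitrarily high leverage. This paper determines which guarantees of this kind hold for the Wald-type tests built on the density power divergence.

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent and identically distributed (IID), with $X_i\in\R^k$. In a generalized linear model (GLM), the response given $X=x$ has an exponential family density $f(y,x^T\beta,\phi)$. The parameter $\eta\in\R^p$ is $(\beta^T,\phi)^T$, or $\beta$ if the dispersion $\phi$ is known, and $H_\eta$ denotes the law of $Z_i$. For $\alpha>0$ and $z=(y,x)$, put
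\[
\rho(y,s,\phi)=\frac{1}{1+\alpha}\int f^{1+\alpha}(y',s,\phi)\,dy'-\frac1\alpha f^\alpha(y,s,\phi),
\qquad \ell(z,\eta)=\rho(y,x^T\beta,\phi),
\]
the integral being a sum for discrete responses. The minimum density power divergence estimator (MDPDE) minimizes the sum of $\ell(z,\eta)$ over the sample (Basu et al., 1998; Ghosh and Basu, 2016). Write $\Psi=\nabla_\eta\ell$ and
\[
J(\eta)=E_\eta[\nabla_\eta\Psi],\qquad K(\eta)=E_\eta[\Psi\Psi^T],\qquad \Sigma(\eta)=J(\eta)^{-1}K(\eta)J(\eta)^{-1}.
\]
For the hypothesis $m(\eta)=0$, with $r$ restrictions and $M(\eta)=\partial m^T(\eta)/\partial\eta$, Basu et al.\ (2018) proposed the statistic
\begin{equation}
W_n=\|T_n\|^2,\qquad T_n=\sqrt n\,[M(\eta^*)^T\Sigma(\eta^*)M(\eta^*)]^{-1/2}m(\eta^*),\label{W}
\end{equation}
where $\eta^*$ is the MDPDE from the observed sample. The test rejects when $W_n>\chi^2_{r,\alpha_0}$.

Let $m(\eta_0)=0$ and $\eta_n=\eta_0+d/\sqrt n$. Matrices without an argument are evaluated at $\eta_0$. Put $S=(M^T\Sigma M)^{-1/2}M^T$, and let $\IF(z)=-J^{-1}\Psi(z,\eta_0)$ be the influence function. Theorem 8 of Basu et al.\ (2018), which contains their null and contiguous limits, states that
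\begin{equation}
W_n\tolaw\chi^2_r\Big(\Big\|S\Big(d+\epsilon\int\IF\,dQ\Big)\Big\|^2\Big)
\quad\text{under}\quad\Big(1-\frac{\epsilon}{\sqrt n}\Big)H_{\eta_n}+\frac{\epsilon}{\sqrt n}Q,\label{old}
\end{equation}
when $Q$ is a fixed point mass. They conclude that level and power are stable for $\alpha>0$, on the ground that $\IF$ is bounded. In general it is not bounded. In the normal linear model one may hold the residual fixed and let $\|x\|\to\infty$; in other models one may move $x$ orthogonally to $\beta_0$. Thus (\ref{old}) leaves open both the behaviour under a general $Q$ and the worst case. Those authors also leave the theoretical breakdown properties of the tests as an open problem.

For tests with bounded influence, expansions under general contamination are classical (Heritier and Ronchetti, 1994; Rieder, 1994; Cantoni and Ronchetti, 2001). Estimators with bounded loss and unbounded influence have been studied mainly through their population maximum bias. In linear regression this was computed by Martin et al.\ (1989), Berrendero and Zamar (2001) and Berrendero et al.\ (2007), and Yohai and Zamar (1997) studied its square-root behaviour for small contamination. Our use of extreme leverage points comes from this literature. For the normal model with known scale, Theorem \ref{T:set} below is a local sample counterpart of its bias formulas. Croux and Haesbroeck (2003) discussed the unbounded influence of a bounded-loss estimator in logistic regression.

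The resistance and breakdown of tests go back to Ylvisaker (1977) and He et al.\ (1990). More recently, Ke and Avella Medina (2026) gave finite-sample bounds on the contamination needed to reverse Wald-type tests based on M-estimators. Roy et al.\ (2023) and Jana et al.\ (2025) studied asymptotic breakdown points of minimum divergence estimators, and Valdora and Yohai (2026) bounded the breakdown point of another estimator for GLMs. To our knowledge, none of these works gives the limit of (\ref{W}) under unrestricted contamination.

The purpose of this paper is to find that limit. We obtain the joint limit law of the largest and smallest values of $W_n$ that $q$ outliers can produce. For slopes in the normal linear model, for instance, the largest null value converges to
\[
\Big(\sqrt{\chi^2_r}+\sqrt{q\,c_\alpha}\Big)^2,\qquad c_\alpha=\frac2\alpha\Big(\frac{1+2\alpha}{1+\alpha}\Big)^{3/2},
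\]
for every design satisfying the usual regularity conditions. We characterize the hypotheses that escape this effect, and we correct the statistic for the others. In the positive direction, we prove (\ref{old}) for every $Q$ at almost every parameter value. The reason is that $\|\Psi(z,\eta)\|$, although unbounded in $z$, has an integral over $\beta$ that is bounded in $z$.

Section \ref{sec2} describes the set of estimates that outliers can produce. Section \ref{sec3} gives the worst-case level and power, and Section \ref{sec4} treats general contaminating distributions. Poisson regression, where a further threshold appears, is studied in Section \ref{sec5}. Section \ref{sec6} discusses the scope of the results.

\section{Properties of the MDPDEs under Arbitrary Outliers\label{sec2}}

The dimension and $\alpha>0$ are fixed. The parameter space $\Theta$ is a product of compact convex sets for $\beta$ and $\phi$, with $\eta_0$ in its interior. An MDPDE is any global minimizer over $\Theta$. All observations, outlying or not, belong to $\mathcal Y\times\mathcal X$, where
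\[
\mathcal X=\mathcal X_1\times\R^{k_2},\qquad \mathcal X_1\text{ bounded},\qquad k_2\ge1 .
\]
The first block, which may be absent, holds the intercept, dummy variables and other bounded covariates. We call the remaining covariates unrestricted and put $U=\{0\}\times\R^{k_2}$. When $\phi$ is unknown, vectors of $\R^k$ are embedded in $\R^p$ by appending a zero. The letter $C$ denotes constants that do not depend on $n$ or on the outliers. Statements about suprema are understood in outer probability.

\subsection{Assumptions and Asymptotic Properties\label{sec2.1}}

\begin{description}
\item[(C1)] The model is identifiable and differentiable in quadratic mean at $\eta_0$. The loss is three times continuously differentiable in $(s,\phi)$. Near $\eta_0$, the derivatives of $\ell(z,\cdot)$ of orders one to three are bounded by a function $F(z)$ with $E_{\eta_0}F^2<\infty$. The identity $E_\eta\Psi(Z,\eta)=0$ may be differentiated under the integral. The matrices $J(\eta)$ and $K(\eta)$ are continuous and positive definite at $\eta_0$. The function $m$ is twice continuously differentiable and $M$ has rank $r$.

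\item[(C2)] The quantities $|\rho|$, $|\partial_\phi\rho|$ and $\int_\R|\partial_s\rho(y,s,\phi)|\,ds$ are uniformly bounded.

\item[(C3)] One of the following holds.

(a) $\mathcal Y=\R$, $\rho(y,s,\phi)=\rho(y-s,0,\phi)$, and $\partial_s\rho$ is bounded. In this case put $V(\eta)=U$ and $\omega(\delta)=\delta$.

(b) $\beta_0$ is not orthogonal to $U$, and for all small $\delta$,
\[
|\rho(y,s',\phi)-\rho(y,s,\phi)|\le C\omega(\delta)\quad\text{whenever }|s'-s|\le\delta(1+|s|).
\]
Here $\omega$ is nondecreasing, $\omega(\delta)\ge\delta$ and $\omega(0+)=0$. In this case put $V(\eta)=U\cap\beta^\perp$.
\end{description}

We write $V=V(\eta_0)$. Condition (C1) collects the usual M-estimation assumptions. If $E[XX^T]$ is nonsingular, it holds in the normal and logistic models when $E\|X\|^6<\infty$, since the derivatives of $\rho$ are bounded. It holds in the Poisson model when $X$ has all exponential moments, since those derivatives are at most $C(1+y+e^s)^3$.

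The normal linear model, with variance $\phi$ in a compact subset of $(0,\infty)$, satisfies (C2) and (C3a). In the logistic model $|\partial_s\rho|\le Ce^{-\min(\alpha,1)|s|}$, which gives (C2) and the inequality in (C3b) with $\omega(\delta)=\delta$. The Poisson model is checked in Lemma \ref{L:pois}.

Let $Z_1,\dots,Z_n$ be an uncontaminated sample from $H_{\eta_n}$, let $L_n=\sum_i\ell(Z_i,\cdot)$, and let $\he$ minimize $L_n$. Standard theory (van der Vaart, 1998, Chapters 5--7) gives
\begin{equation}
\sqrt n(\he-\eta_0)\tolaw\mathcal N(d,\Sigma),\qquad
\|n^{-1}\nabla^2L_n(\eta)-J\|\le O_P(1)\,(n^{-1/2}+\|\eta-\eta_0\|),\label{clean}
\end{equation}
the second statement uniformly near $\eta_0$. Moreover $L_n/n$ converges uniformly to a continuous function whose unique minimizer is $\eta_0$. Hence, for some $c_0>0$ and with probability tending to one,
\begin{equation}
L_n(\he+u)-L_n(\he)\ge c_0n\|u\|^2\quad\text{whenever }\he+u\in\Theta.\label{growth}
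\end{equation}
Also, uniformly over any shrinking neighbourhood of $u=0$,
\begin{equation}
L_n(\he+u)-L_n(\he)=\tfrac n2u^TJu\,(1+o_P(1)).\label{quad}
\end{equation}

The role of $V$ is explained by the following bound. For $\eta$ near $\eta_0$ and small $w\perp V(\eta)$,
\begin{equation}
\sup_z|\ell(z,\eta+w)-\ell(z,\eta)|\le C\omega(C\|w\|).\label{flat}
\end{equation}
Indeed, the change in $\phi$ contributes at most $C\|w\|$. In case (a) the $\beta$-component $w_\beta$ is orthogonal to $U$, so $|x^Tw_\beta|\le C\|w\|$ on $\mathcal X$. In case (b) we can write $w_\beta=w'+t\beta$ with $w'\perp U$ and $\|w'\|+|t|\le C\|w\|$, so $|x^Tw_\beta|\le C\|w\|(1+|x^T\beta|)$. In both cases the orthogonal projection onto $V(\eta)$ is Lipschitz in $\eta$ near $\eta_0$.

\subsection{Robustness Properties: The Attainable Set\label{sec2.2}}

Let $\cA_n(q)$ be the set of all MDPDEs obtained by adding at most $q$ points to the sample. The added points may depend on $Z_1,\dots,Z_n$. We shall describe this set through a one-dimensional problem.

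\begin{definition}
A nonempty family $\cG$ of bounded continuous functions on $\R$ is a profile class of order $\nu\in[0,1)$ if $|g(u)-g(v)|\le C|u-v|^\nu$ for all $g\in\cG$ and $u\ne v$, and if $\cG$ is closed under $g\mapsto|a|^{-\nu}g(a\,\cdot+b)$ for $a\neq0$, $b\in\R$. Its reach is
\[
R(\cG)=\sup\{|c|:\ c\text{ minimizes }u^2/2+g(u)\text{ over }\R\text{ for some }g\in\cG\}.
\]
\end{definition}

Comparison with $u=0$ shows that the reach is finite. The substitution $u=t^{1/(2-\nu)}v$ gives
\begin{equation}
R(t\cG)=t^{1/(2-\nu)}R(\cG),\qquad t>0.\label{scale}
\end{equation}

\begin{lemma}\label{L:one}
Let $\cG$ be a profile class of order $\nu$ with reach $R$.
\begin{enumerate}
\item[i)] Every $c\in(0,R)$ is the unique minimizer of $u^2/2+g(u)$ for some $g\in\cG$.
\item[ii)] Suppose that $g\in\cG$, $c,\varepsilon\ge0$, and $u^2/2+g(u)\ge c^2/2+g(c)-\varepsilon$ for $|u|\le c$. Then, for every $t>1$,
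\[
c^2\le t^{2/(2-\nu)}R^2+2t\varepsilon/(t-1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) After a reflection, there is $g\in\cG$ for which $u^2/2+g(u)$ has a minimizer $u_0>c$. The function
\[
(u-\gamma)^2/2+g(u)+c\gamma,\qquad u\in\R,\ \gamma\ge0,
\]
is coercive and so attains its minimum. Its derivative in $\gamma$ at $(u_0,0)$ is $c-u_0<0$. The minimum is therefore attained at some $\gamma^*>0$. If $u^*$ is any minimizer in $u$ for this $\gamma^*$, then $(u^*,\gamma^*)$ is a joint minimizer, and differentiation in $\gamma$ gives $u^*-\gamma^*=c$. Thus $g(\cdot+\gamma^*)$ has the required property.

ii) Let $v$ minimize $u^2/2+tg(u)$. By (\ref{scale}), $v^2\le t^{2/(2-\nu)}R^2$, which proves the claim if $|v|\ge c$. Otherwise
\[
(c^2-v^2)/2\ \ge\ t\{g(v)-g(c)\}\ \ge\ t\{(c^2-v^2)/2-\varepsilon\},
\]
so that $c^2-v^2\le2t\varepsilon/(t-1)$.
\end{proof}

For a subspace $V'$ of $\R^p$, define the possibly flat ellipsoid
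\[
\cE(V')=\{h\in J^{-1}V':\ h^TJh\le1\}.
\]
The decomposition $\R^p=J^{-1}V'\oplus V'^\perp$ is orthogonal for the inner product defined by $J$. Given $q_n$ and $\delta_n\to0$, put $\cH_n=(\cA_n(q_n)-\he)/\delta_n$. Let $\mathcal P_n$ consist of the functions
\[
P(h)=\frac1{n\delta_n^2}\sum_j\{\ell(z_j,\he+\delta_nh)-\ell(z_j,\he)\}
\]
generated by lists of at most $q_n$ points $z_j$.

\begin{lemma}\label{L:transfer}
Let $\cG$ be a profile class. Assume the following, all limits being in probability.
\begin{enumerate}
\item[i)] $\cH_n$ lies in a fixed ball with probability tending to one.
\item[ii)] $\sup_{h\in\cH_n}\dist(h,J^{-1}V')\to0$.
\item[iii)] For each $C$, uniformly over $P\in\mathcal P_n$ and over $e$ with $e^TJe=1$,
\[
\inf_{g\in\cG}\sup_{|u|\le C}|P(ue)-g(u)+g(0)|\to0 .
\]
\item[iv)] For each $g\in\cG$ and each $e\in J^{-1}V'$ with $e^TJe=1$, there are $P_n\in\mathcal P_n$ such that $P_n(h)\to g(e^TJh)-g(0)$ locally uniformly.
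\end{enumerate}
Then $\cH_n\to R(\cG)\,\cE(V')$ in Hausdorff distance, in probability.
\end{lemma}

\begin{proof}
By (\ref{quad}), the contaminated objective divided by $n\delta_n^2$ equals, up to a constant, $h^TJh/2+P(h)+o_P(1)$ on bounded sets. Write $h\in\cH_n$ as $ce$ with $c\ge0$ and $e^TJe=1$, and compare it with the points $ue$, $|u|\le c$. By i) and iii), Lemma \ref{L:one} ii) applies with $\varepsilon=o_P(1)$, uniformly in $h$. Letting $n\to\infty$ and then $t\downarrow1$ gives $c\le R(\cG)+o_P(1)$. Together with ii), this places $\cH_n$ within $o_P(1)$ of the ellipsoid.

Conversely, take $e$ as in iv), $0<c<R(\cG)$, and $g$ from Lemma \ref{L:one} i). The function $h^TJh/2+g(e^TJh)$ has the unique minimizer $ce$. By i) and iv), points of $\cH_n$ converge to $ce$. Also $0\in\cH_n$. These limit points are dense in the compact ellipsoid, and a finite net completes the proof.
\end{proof}

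Let $\cG_q$ consist of the averages of $q$ functions $u\mapsto\rho(y,au+b,\phi_0)$ with $y\in\mathcal Y$ and $a,b\in\R$. Let $\cG_\infty=\bigcup_q\cG_q$. These are profile classes of order zero. Their reaches $R_q=R(\cG_q)$ do not depend on the design. They satisfy $R_q\ge R_1>0$, because $\cG_1\subset\cG_q$ and some $g\in\cG_1$ has $g'(0)\ne0$.

\begin{theorem}\label{T:set}
Assume (C1)--(C3). Let either $q_n=q\ge1$ be fixed, or $q_n\to q=\infty$ with $q_n=o(n)$. Then, in Hausdorff distance and in probability,
\[
\sqrt{n/q_n}\,\big(\cA_n(q_n)-\he\big)\longrightarrow R_q\,\cE(V).
\]
For all $1\le q\le\infty$ we have $R_q^2=2(2\pi\phi_0)^{-\alpha/2}/\alpha$ in the normal model and $R_q^2=2/\alpha$ in the logistic model. In the Poisson model, $2/\{\alpha(1+\alpha)\}\le R_q^2\le2/\alpha$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{L:transfer} with $\delta_n=\sqrt{q_n/n}$ and $V'=V$. The functions in $\mathcal P_n$ are uniformly bounded, so (\ref{growth}) gives i).

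For ii), write $h\in\cH_n$ as $v+w$ with $v\in J^{-1}V$ and $w\perp V$. Let $w'$ be the orthogonal projection of $w$ onto $V(\he+\delta_nh)^\perp$. Then $w'=w+o_P(1)$, and (\ref{flat}) gives $|P(h-w')-P(h)|\le C\omega(C\delta_n)\to0$. Minimality of $h$ now yields $h^TJh\le v^TJv+o_P(1)$. Thus $w^TJw=o_P(1)$, uniformly in $h$.

Along a line, the loss of an added point is $\rho(y,au+b,\phi)$, where $\phi=\phi_0+o_P(1)$ for bounded $u$. Since $\partial_\phi\rho$ is bounded, iii) follows. Lists shorter than $q_n$ are completed with constant profiles.

For iv), note that $Je\in V$. Fix $x^0\in\mathcal X$ and consider a single profile $\rho(y,au+b,\phi_0)$. In case (a), use the covariate $x=x^0+aJe/\delta_n$ and the response $y-b+x^T\hb$. In case (b), choose $v_0\in U$ with $v_0^T\beta_0=1$, and use the response $y$ and the covariate
\[
x=x^0+aJe/\delta_n+t_nv_0,
\]
where $t_n$ is determined by $x^T\hb=b$. Since $(Je)^T\beta_0=0$, we have $\delta_nt_n=o_P(1)$. In both cases $x\in\mathcal X$ and $\delta_nx\to aJe$. The loss of this point at $\he+\delta_nh$ therefore converges locally uniformly to $\rho(y,b+ae^TJh,\phi_0)$. For $g\in\cG_j$, construct one point for each of its $j$ components and repeat each point $\lfloor q_n/j\rfloor$ times. This proves iv).

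It remains to evaluate the reach. If each $\rho(y,\cdot,\phi_0)$ has oscillation at most $\Delta$, comparison with $u=0$ gives $R_q^2\le2\Delta$. Suppose next that, for some $y$, this function has a limit $\rho_+$ as $s\to+\infty$, and that $\rho(y,b,\phi_0)<\rho_+-c^2/2$ with $c>0$. Take $g(u)=\rho(y,b+a(c-u),\phi_0)$ and let $a\to\infty$. For each $\gamma>0$, $g\to\rho_+$ uniformly on $u\le c-\gamma$, so every minimizer of $u^2/2+g(u)$ eventually exceeds $c-\gamma$. Hence
\[
R_1^2\ge2\{\rho_+-\inf_s\rho(y,s,\phi_0)\}.
\]
The two bounds coincide in the normal model. For discrete responses, $-1/\{\alpha(1+\alpha)\}\le\rho\le1/(1+\alpha)$, so we may take $\Delta=1/\alpha$. With $y=0$, the lower endpoint is approached as $s\to-\infty$, while $\rho_+=1/(1+\alpha)$ in the logistic model and $\rho_+=0$ in the Poisson model.
\end{proof}

\begin{remark}
Theorem \ref{T:set} also holds if up to $q_n$ original observations may be deleted. By the Cauchy--Schwarz inequality and integrability of $F^2$, the sum of $F$ over any $q_n$ of them is $o_P(\sqrt{nq_n})$, uniformly. Deletion thus changes the normalized objective by $o_P(1)$ on bounded sets, up to a constant, and by $O(1)$ everywhere.
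\end{remark}

\section{Wald-type Test Statistics under Arbitrary Outliers\label{sec3}}

Throughout this section (C1)--(C3) hold and $m(\eta_0)=0$. Let $\overline W_n(q)$ and $\underline W_n(q)$ be the supremum and infimum of (\ref{W}) over all additions of at most $q$ points and all resulting MDPDEs. Using the enlarged sample size in (\ref{W}) does not affect any limit. As in Basu et al.\ (2018), $\Sigma(\eta)$ is computed from the design distribution. An estimator that is consistent uniformly over the added points gives the same results.

\subsection{Worst-case Level and Power}

\begin{theorem}\label{T:wald}
Fix $q\ge1$. Let $\cD=\sqrt q\,R_q\,S\cE(V)$ and $\xi\sim\mathcal N(Sd,I_r)$. Then
\begin{equation}
\big(\overline W_n(q),\underline W_n(q)\big)\tolaw\Big(\max_{v\in\cD}\|\xi+v\|^2,\ \min_{v\in\cD}\|\xi+v\|^2\Big),\label{law}
\end{equation}
and the probabilities of exceeding $\chi^2_{r,\alpha_0}$ converge accordingly. For $d=0$, the limiting worst-case level is larger than $\alpha_0$ if and only if $M^TJ^{-1}V\ne\{0\}$. It equals one if and only if $\max_{v\in\cD}\|v\|^2\ge\chi^2_{r,\alpha_0}$.
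\end{theorem}

\begin{proof}
By Theorem \ref{T:set}, $\cA_n(q)$ lies within $O_P(n^{-1/2})$ of $\eta_0$. Uniformly on this set,
\[
T_n=S\sqrt n(\he-\eta_0)+S\sqrt n(\eta^*-\he)+o_P(1).
\]
The first term converges in law to $\xi$, and the set of values of the second converges to $\cD$. This gives (\ref{law}). The maximum in (\ref{law}) is a strictly convex function of $\xi$, and the minimum is the squared distance to a convex set. Neither has an atom at a positive value, so the rejection probabilities converge.

Since $\cD=-\cD$, we have $\max_{\cD}\|\xi+v\|^2\ge\|\xi\|^2+\max_{\cD}\|v\|^2$. This proves both ``if'' statements. If $M^TJ^{-1}V=\{0\}$, then $\cD=\{0\}$. If $\max_{\cD}\|v\|^2<\chi^2_{r,\alpha_0}$, then all $\xi$ near zero lead to acceptance.
\end{proof}

\begin{corollary}\label{C:normal}
In the normal linear model, with known or unknown variance, suppose that the hypothesis involves only coefficients of unrestricted covariates. Then the limit in (\ref{law}) is
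\[
\Big((\|\xi\|+\sqrt{qc_\alpha})^2,\ (\|\xi\|-\sqrt{qc_\alpha})_+^2\Big),\qquad c_\alpha=\frac2\alpha\Big(\frac{1+2\alpha}{1+\alpha}\Big)^{3/2}.
\]
\end{corollary}

\begin{proof}
The matrices $J$ and $K$ are block diagonal. The $\beta$-block of $J$ is $(2\pi\phi_0)^{-\alpha/2}\phi_0^{-1}(1+\alpha)^{-3/2}E[XX^T]$, and that of $K$ is obtained on replacing $\alpha$ by $2\alpha$. Therefore
\[
SJ^{-1}S^T=(2\pi\phi_0)^{\alpha/2}\Big(\frac{1+2\alpha}{1+\alpha}\Big)^{3/2}I_r.
\]
The columns of $S^T$ belong to $V=U$, so the support function of $S\cE(V)$ is $v\mapsto(v^TSJ^{-1}S^Tv)^{1/2}$. Hence $\cD$ is the ball of radius $\sqrt{qc_\alpha}$.
\end{proof}

The constant $c_\alpha$ decreases in $\alpha$, and $c_{0.9}\approx3.98>\chi^2_{1,0.05}$. Thus, for $r=1$ and every $\alpha\le0.9$, one suitably placed observation makes the nominal $5\%$ test reject a true hypothesis with probability tending to one. At $\alpha=1$ the limiting worst-case level is about $0.97$.

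Knowing $\cD$ allows us to restore the chi-square limit. We allow for the largest possible bias, as is done for confidence intervals by Adrover et al.\ (2004). Let $\cD(\eta)$ be the set $\cD$ computed at $\eta$ in place of $\eta_0$, and define
\[
W_n^{(q)}=\dist^2\big(T_n,\cD(\eta^*)\big).
\]

\begin{corollary}\label{C:correct}
For fixed $q$, the supremum and infimum of $W_n^{(q)}$ over all additions of at most $q$ points converge in law to $\|\xi\|^2$ and $\dist^2(\xi,2\cD)$, respectively. In particular, the test that rejects when $W_n^{(q)}>\chi^2_{r,\alpha_0}$ has limiting worst-case level exactly $\alpha_0$.
\end{corollary}

\begin{proof}
Lemma \ref{L:one} ii) and the bound on $\partial_\phi\rho$ show that $R_q$ is continuous in $\phi$. Hence $\cD(\eta)$ is continuous at $\eta_0$. As in Theorem \ref{T:wald}, the limits are the maximum and minimum of $\dist^2(\xi+v,\cD)$ over $v\in\cD$. The maximum is at most $\|\xi\|^2$, with equality when $v$ maximizes $\xi^Tv$. The minimum is as stated because $\cD-\cD=2\cD$.
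\end{proof}

\subsection{Hypotheses Protected against Leverage Points}

If one outlier cannot change the limiting level, then a diverging number of outliers cannot change it either.

\begin{theorem}\label{T:protect}
If $M^TJ^{-1}V=\{0\}$ and $q_n\,\omega(n^{-1/2})\to0$, then $\overline W_n(q_n)-\underline W_n(q_n)\to0$ in probability, and both converge in law to $\chi^2_r(\|Sd\|^2)$.
\end{theorem}

\begin{proof}
We may assume $q_n\ge1$. Put $\delta_n=\sqrt{q_n/n}$. Since $\omega(\delta)\ge\delta$, we have $\sqrt n\,\delta_n^2\to0$. All bounds below are uniform over $\eta^*\in\cA_n(q_n)$. By (\ref{growth}) and (\ref{clean}), $\eta^*-\eta_0=O_P(\delta_n)$ and
\[
\zeta:=n^{-1/2}\nabla L_n(\eta^*)=\sqrt n\,J(\eta^*-\he)+O_P(\sqrt n\,\delta_n^2),\qquad\|\zeta\|=O_P(\sqrt n\,\delta_n).
\]
Take a unit vector $w\perp V(\eta^*)$ and a small fixed $\gamma>0$. Comparing $\eta^*$ with $\eta^*\pm\gamma w/\sqrt n$ and using (\ref{flat}), we get, with probability tending to one,
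\[
\gamma|w^T\zeta|\le C\gamma^2+Cq_n\omega(n^{-1/2}).
\]
As $\gamma$ is arbitrary, the projection of $\zeta$ onto $V(\eta^*)^\perp$ is $o_P(1)$. Its projection onto $V^\perp$ differs from this by $O_P(\delta_n\|\zeta\|)=o_P(1)$. It follows that $M^TJ^{-1}\zeta=o_P(1)$. Finally,
\[
\sqrt n\{m(\eta^*)-m(\he)\}=M^TJ^{-1}\zeta+O_P(\sqrt n\,\delta_n^2)=o_P(1),
\]
and the result follows from (\ref{clean}).
\end{proof}

The condition holds for the hypothesis $\phi=\phi_0$ in the normal model. In case (C3b) it holds for every hypothesis when $k_2=1$, since then $V=\{0\}$. In the normal and logistic models there are thus two possibilities: one outlier changes the limiting level, or no set of $o(\sqrt n)$ outliers does. The order $\sqrt n$ cannot be increased, by (\ref{old}).

\section{Level and Power under General Contaminating Distributions\label{sec4}}

We now let the outliers be drawn from a distribution $Q$, independently of the other observations. Put
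\[
D(z,t)=\sup\big\{|\ell(z,\eta_0+u)-\ell(z,\eta_0)-u^T\Psi(z,\eta_0)|:\ \|u\|\le t,\ \eta_0+u\in\Theta\big\}.
\]

\begin{definition}
The point $\eta_0$ is $Q$-regular if $\int\|\Psi(z,\eta_0)\|\,dQ<\infty$ and $\int D(z,t)\,dQ=o(t)$ as $t\downarrow0$.
\end{definition}

When $Q$ is a point mass, every interior point is $Q$-regular. In the next theorem $\eta_0$ varies, and $W_n$ is the statistic for the hypothesis $m(\eta)=m(\eta_0)$.

\begin{theorem}\label{T:ae}
Assume (C2).
\begin{enumerate}
\item[i)] If (C1) holds and $\eta_0$ is $Q$-regular, then (\ref{old}) holds for all $d$ and all $\epsilon\ge0$.
\item[ii)] For every probability distribution $Q$ and every $\phi_0$, the point $\eta_0$ is $Q$-regular for Lebesgue almost every $\beta_0$.
\item[iii)] Fix $\phi_0$ and suppose that (C1) holds for all $\beta_0$ in a ball $\mathcal B$. Let $\alpha_n(\beta_0,Q)$ be the rejection probability under $(1-\epsilon_n)H_{\eta_0}+\epsilon_nQ$. If $\epsilon_n=o(n^{-1/2})$, then
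\[
\sup_Q\int_{\mathcal B}|\alpha_n(\beta_0,Q)-\alpha_0|\,d\beta_0\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) The sample contains a binomial number $N$ of outliers $z_1,\dots,z_N$, with $N/\sqrt n\to\epsilon$ in probability. Statements (\ref{clean})--(\ref{quad}) apply to the other $n-N$ observations and their MDPDE $\he$. The function $\theta(t)=t^{-1}\int D(z,t)\,dQ$ tends to zero at the origin. It is bounded, because $D(z,t)\le C+t\|\Psi(z,\eta_0)\|$. Define
\[
\Xi_n=\sum_{l\ge0}4^{-l}\sum_{j\le N}D(z_j,2^l/\sqrt n).
\]
Then $E\Xi_n=\epsilon\sum_l2^{-l}\theta(2^l/\sqrt n)\to0$. Choosing the least $l\ge0$ with $2^l\ge\|h\|$ shows that $\sum_jD(z_j,\|h\|/\sqrt n)\le4\Xi_n(1+\|h\|^2)$. By the law of large numbers we obtain, uniformly over all admissible $h$,
\[
\sum_{j\le N}\{\ell(z_j,\eta_0+h/\sqrt n)-\ell(z_j,\eta_0)\}=\epsilon h^T\!\int\Psi(z,\eta_0)\,dQ+o_P(1)(1+\|h\|^2).
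\]
The contaminated MDPDE is consistent, by (\ref{growth}) and boundedness of the loss. By (\ref{quad}), on any shrinking neighbourhood of $\eta_0$ its objective equals a constant plus
\[
\tfrac12(h-h_n)^TJ(h-h_n)+o_P(1)(1+\|h\|^2),\qquad h_n=\sqrt n(\he-\eta_0)+\epsilon\int\IF\,dQ.
\]
Comparison with $h_n=O_P(1)$ gives $\sqrt n(\eta^*-\eta_0)=h_n+o_P(1)$. Thus $T_n=Sh_n+o_P(1)$, and (\ref{old}) follows.

ii) Let $\psi(z,\beta)=\partial_s\rho(y,x^T\beta,\phi_0)\,x$. For any ball $\mathcal B'$, integration along lines parallel to $x$ and (C2) give
\begin{equation}
\sup_z\int_{\mathcal B'}\|\psi(z,\beta)\|\,d\beta<\infty.\label{int}
\end{equation}
By Fubini's theorem, $\psi(\cdot,\beta)\in L^1(Q)$ for almost every $\beta$, with locally integrable norm. Apply Lebesgue's differentiation theorem to $\beta\mapsto\|\psi(\cdot,\beta)-\psi_j\|_{L^1(Q)}$, where $\{\psi_j\}$ is a countable dense subset of $L^1(Q)$. It follows that, for almost every $\beta_0$,
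\begin{equation}
\ave_{\|u\|\le2t}\int\|\psi(z,\beta_0+u)-\psi(z,\beta_0)\|\,dQ\to0\qquad(t\downarrow0),\label{leb}
\end{equation}
where $\ave$ denotes the Lebesgue average.

To pass from an average to a supremum, we use the fact that the loss depends on $\beta$ only through $x^T\beta$. For $g\in C^1(\R)$ with $g(0)=0$,
\begin{equation}
\sup_{\|u\|\le t}|g(x^Tu)|\le\int_{-t}^t\|x\|\,|g'(\|x\|v)|\,dv\le Ct\ave_{\|u\|\le2t}\|x\|\,|g'(x^Tu)|.\label{ridge}
\end{equation}
The last step holds because a coordinate of a uniform point in the ball of radius $2t$ has density at least $1/(Ct)$ on $[-t,t]$, with $C$ depending only on $k$. Take
\[
g(v)=\rho(y,s+v,\phi_0)-\rho(y,s,\phi_0)-v\,\partial_s\rho(y,s,\phi_0),\qquad s=x^T\beta_0,
\]
and integrate over $Q$. By (\ref{leb}), the part of the remainder due to $\beta$ has integral $o(t)$. The part due to $\phi$ is at most
\[
t\sup_{\|\eta-\eta_0\|\le t}|\partial_\phi\ell(z,\eta)-\partial_\phi\ell(z,\eta_0)|,
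\]
and its integral is $o(t)$ by bounded convergence.

iii) Take any sequence $Q_n$. Define $D^0$ and $\Xi_n^0$ like $D$ and $\Xi_n$, but without subtracting the linear term. For $t\le1$, (\ref{int}), (\ref{ridge}) and the bound on $\partial_\phi\rho$ give $\sup_z\int_{\mathcal B}D^0(z,t)\,d\beta_0\le Ct$. For $t>1$ this holds because the loss is bounded. Hence
\[
\int_{\mathcal B}E\Xi_n^0\,d\beta_0\le C\sqrt n\,\epsilon_n\to0.
\]
Every subsequence has a further subsequence along which $E\Xi_n^0\to0$ for almost every $\beta_0$. At such points the argument in i), without its linear term, gives $\alpha_n(\beta_0,Q_n)\to\alpha_0$. Bounded convergence finishes the proof.
\end{proof}

Parts ii) and iii) describe, in particular, the coverage of the confidence regions obtained by inverting the test. They do not protect a prescribed null value. The next result shows that the exceptional set in ii) and the integral in iii) are both necessary.

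\begin{theorem}\label{T:sharp}
Assume (C1)--(C3), $m(\eta_0)=0$ and $M^TJ^{-1}V\ne\{0\}$.
\begin{enumerate}
\item[i)] If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, there are nonrandom points $z_n$ such that $W_n\to\infty$ in probability under $(1-\epsilon_n)H_{\eta_0}+\epsilon_nQ_n$, where $Q_n$ is the point mass at $z_n$.
\item[ii)] For every $\epsilon>0$ there is a fixed $Q$ for which the level under $(1-\epsilon/\sqrt n)H_{\eta_0}+(\epsilon/\sqrt n)Q$ has upper limit one.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Choose $e\in J^{-1}V$ with $e^TJe=1$ and $M^Te\ne0$. Choose $c\in(0,R_1)$ and $g\in\cG_1$ as in Lemma \ref{L:one} i). Construct $z_n$ as in the proof of Theorem \ref{T:set}, with $\delta_n=\sqrt{\epsilon_n}$ and with $\eta_0$ in place of $\he$. The number of copies of $z_n$ is $n\delta_n^2(1+o_P(1))$, and $\he-\eta_0=o_P(\delta_n)$. Up to a constant, the normalized objective therefore converges locally uniformly to $h^TJh/2+g(e^TJh)$. Its minimizers are bounded by (\ref{growth}). Hence $(\eta^*-\eta_0)/\delta_n\to ce$ and $W_n/(n\epsilon_n)\to c^2\|Se\|^2>0$ in probability.

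ii) Take the points in i) for $\epsilon_n=\epsilon n^{-3/4}$. That conclusion persists, uniformly, if at most $2\epsilon\sqrt n$ further observations come from a fixed finite set. Indeed, they change the normalized objective by a constant plus at most $C\|h\|/(\sqrt n\,\delta_n)=o(1)\|h\|$. Choose $n_0<n_1<\cdots$ inductively so that at $n=n_j$ the test rejects with probability at least $1-1/j$ in the presence of any such observations from $\{z_{n_0},\dots,z_{n_{j-1}}\}$. Let the sequence grow fast enough that $\sum_{j\ge1}n_j^{-1/4}\le1$ and $\sqrt{n_j}\sum_{i>j}n_i^{-1/4}\to0$. Let $Q$ give mass $n_j^{-1/4}$ to $z_{n_j}$ for $j\ge1$, and the remaining mass to $z_{n_0}$. At sample size $n_j$, with probability tending to one, no later atom is observed and the earlier atoms are observed at most $2\epsilon\sqrt{n_j}$ times. The level therefore tends to one along $n_j$.
\end{proof}

If $n\epsilon_n\to0$, the sample contains no outlier with probability tending to one. For these hypotheses, the critical rate for validity uniformly over $Q$ is therefore $1/n$.

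\section{Application: Poisson Regression Model with Random Covariates\label{sec5}}

Let $f(y,s)=\exp(ys-e^s)/y!$, so that $\eta=\beta$. With two or more unrestricted covariates we have $V\neq\{0\}$, and Theorem \ref{T:wald} gives the effect of finitely many outliers. The influence function plots of Basu et al.\ (2018) concern a single covariate with $\beta_0=1$, for which $V=\{0\}$. In that case large counts lead to a threshold strictly between $1$ and $\sqrt n$. Write $B(s)=\sum_jf^{1+\alpha}(j,s)$.

\begin{lemma}\label{L:pois}
Let $0<\alpha\le1$. The functions $(1+|s|)|B'(s)|$ and $(1+|s|)|\partial_sf^\alpha(0,s)|$ are bounded. For $y\ge1$,
\begin{equation}
f^\alpha(y,s)\le Cy^{-\alpha/2},\qquad(1+|s|)\,|\partial_sf^\alpha(y,s)|\le Cy^{(1-\alpha)/2}(1+\log y).\label{pb}
\end{equation}
Condition (C2) holds, and the inequality in (C3b) holds with $\omega(\delta)=\{\delta\log(1/\delta)\}^\alpha$.
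\end{lemma}

\begin{proof}
Put $\mu=e^s$, $f_j=f(j,s)$ and $\gamma=B'(s)/(1+\alpha)$. Since $jf_j=\mu f_{j-1}$,
\[
\gamma=\sum_j(j-\mu)f_j^{1+\alpha}=\mu\Big(\sum_jf_jf_{j+1}^\alpha-B\Big)=\mu\sum_jf_j^{1+\alpha}\Big\{\Big(\frac{j+1}\mu\Big)^{-\alpha}-1\Big\}.
\]
H\"older's inequality gives $\gamma\le0$. The inequality $v^{-\alpha}-1\ge-\alpha(v-1)$ gives $\gamma\ge-\alpha(\gamma+B)$. Thus $|B'|\le\alpha B\le\max_jf_j^\alpha\le C\mu^{-\alpha/2}$. Also $|\gamma|\le E|Y-\mu|\le2\mu$. This proves the claim for $B$. The claim for $f^\alpha(0,s)=\exp(-\alpha e^s)$ is immediate.

For $y\ge1$, write
\begin{equation}
f(y,s)=p_y\,e^{-y\Lambda(t)},\qquad t=s-\log y,\qquad\Lambda(t)=e^t-1-t,\label{stir}
\end{equation}
where $p_y=y^ye^{-y}/y!\sim(2\pi y)^{-1/2}$. This gives the first bound in (\ref{pb}). Next,
\[
|\partial_sf^\alpha|=\alpha p_y^\alpha\,y|e^t-1|e^{-\alpha y\Lambda(t)}.
\]
For $|t|\le1$ we have $\Lambda(t)\ge t^2/C$, so $y|e^t-1|e^{-\alpha y\Lambda(t)}\le C\sqrt y$. For $|t|>1$ we have $(1+|t|)y|e^t-1|\le C\{y\Lambda(t)\}^2$. Since $1+|s|\le(1+|t|)(1+\log y)$, the second bound follows.

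The function $B$ is monotone and $f^\alpha(y,\cdot)$ is unimodal, both with values in $[0,1]$. This gives (C2). Finally, if $|s'-s|\le\delta(1+|s|)$ with $\delta$ small, the change in $\rho$ is at most
\[
C\delta+C\sup_{y\ge1}y^{-\alpha/2}\min\{1,\delta\sqrt y\,(1+\log y)\}.
\]
Use $\min(1,v)\le v^\alpha$ for $y\le\delta^{-2}$, and $y^{-\alpha/2}\le\delta^\alpha$ otherwise.
\end{proof}

Let $\mathcal K_\alpha$ be the convex hull of the zero function and the functions
\[
u\mapsto-|a|^{-\alpha}e^{-(au+b)^2/2},\qquad a\ne0,\ b\in\R.
\]
For $0<\alpha<1$ this is a profile class of order $\alpha$, with constant $C=1$. Its reach depends only on $\alpha$ and satisfies $0<R(\mathcal K_\alpha)\le2^{1/(2-\alpha)}$. Let $J^{kk}$ be the last diagonal entry of $J^{-1}$.

\begin{theorem}\label{T:pois}
Consider the Poisson model under (C1), with $0<\alpha<1$, $k_2=1$ and $\beta_{0k}\neq0$. Suppose that $q_n(\log n/\sqrt n)^\alpha\to\tau\in(0,\infty)$. Then, in Hausdorff distance and in probability,
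\[
\sqrt n\,\big(\cA_n(q_n)-\hb\big)\longrightarrow\kappa\,\cE(U),\qquad
\kappa=R(\mathcal K_\alpha)\bigg\{\frac\tau\alpha\Big(\frac{\alpha J^{kk}}{2\pi\beta_{0k}^2}\Big)^{\alpha/2}\bigg\}^{1/(2-\alpha)}.
\]
If $m(\beta_0)=0$, then (\ref{law}) holds for $q_n$ with $\cD=\kappa S\cE(U)$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{L:transfer} with $\delta_n=n^{-1/2}$ and $V'=U$. Put $\varpi_n=(\log n/\sqrt n)^\alpha$. By (\ref{growth}), all attainable estimates are within $C\sqrt{q_n/n}$ of $\hb$. Since $V(\beta)=\{0\}$ near $\beta_0$, (\ref{flat}) gives, in this range and for $\|h\|\ge1$,
\[
|P(h)|\le Cq_n\omega(C\|h\|/\sqrt n)\le C\|h\|^\alpha.
\]
A second use of (\ref{growth}) proves condition i).

We next identify all possible limits of the contribution of one point. Consider deterministic sequences $\hb\to\beta_0$ and $z=(y,x)$, both depending on $n$, and set
\[
p_n(h)=\{\ell(z,\hb+h/\sqrt n)-\ell(z,\hb)\}/\varpi_n .
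\]
The following bounds are uniform over bounded $h$. Near $\beta_0$ we have $\|x\|\le C(1+|x^T\beta|)$ on $\mathcal X$. By Lemma \ref{L:pois}, the term $B$ contributes $O(n^{-1/2}/\varpi_n)=o(1)$, and so does any point with $y=0$. For $y\ge1$, put
\[
\lambda_n=\sqrt y\,\log n/\sqrt n,\qquad b_n=\sqrt y\,(x^T\hb-\log y),
\]
so that $y^{-\alpha/2}=\lambda_n^{-\alpha}\varpi_n$. Pass to a subsequence on which both have limits in the extended real line.

If $\lambda_n\to\infty$, the first bound in (\ref{pb}) gives $|p_n|\le C\lambda_n^{-\alpha}+o(1)\to0$. If $\lambda_n\to0$, then eventually $y\le n$, and the second bound gives $|p_n|\le C\lambda_n^{1-\alpha}+o(1)\to0$.

Suppose that $\lambda_n\to\lambda\in(0,\infty)$. Then $\log y\sim\log n$. At $\hb+h/\sqrt n$, the variable $t$ in (\ref{stir}) satisfies
\[
\sqrt y\,t=b_n+\sqrt{y/n}\;x^Th=b_n+O(1)+o(|b_n|).
\]
If $|b_n|\to\infty$, then $y\Lambda(t)\ge y\min(t^2,|t|)/C\to\infty$, and again $p_n\to0$. If $b_n\to b\in\R$, then $x_k\sim\log n/\beta_{0k}$ and $\sqrt y\,t\to b+ah_k$ with $a=\lambda/\beta_{0k}$. By (\ref{stir}),
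\[
p_n(h)\to g_{a,b}(h_k)-g_{a,b}(0),\qquad g_{a,b}(v)=-\frac1\alpha(2\pi\beta_{0k}^2a^2)^{-\alpha/2}e^{-\alpha(av+b)^2/2}.
\]
Conversely, each pair $(\lambda,b)$ occurs: take $y=\lceil\lambda^2n/\log^2n\rceil$ and choose $x_k$ so that $b_n=b$. Since $g_{a,b}=g_{-a,-b}$, every $g_{a,b}$ with $a\ne0$ occurs.

The sequences were arbitrary. Hence, uniformly in $z$, the function $p_n$ is within $o_P(1)$ of zero or of some $g_{a,b}(h_k)-g_{a,b}(0)$. These functions are uniformly bounded on bounded sets. We sum over at most $q_n$ points and use $q_n\varpi_n\to\tau$. Every $P\in\mathcal P_n$ is then uniformly within $o_P(1)$ of $g(h_k/\sqrt{J^{kk}})-g(0)$ for some
\[
g\in\cG:=\frac\tau\alpha\Big(\frac{\alpha J^{kk}}{2\pi\beta_{0k}^2}\Big)^{\alpha/2}\mathcal K_\alpha .
\]
As $q_n\to\infty$, every $g\in\cG$ is obtained in the limit by repeating points in suitable proportions.

For $e\in J^{-1}U$ with $e^TJe=1$ we have $e^TJh=\pm h_k/\sqrt{J^{kk}}$, which gives iv). For any $e$ with $e^TJe=1$ we have $|e_k|\le\sqrt{J^{kk}}$. The class $\cG$ contains zero and is closed under $g\mapsto g(a\,\cdot)$ for $0<|a|\le1$, which gives iii). Removing the $U^\perp$-component of $h$ leaves $h_k$ unchanged, so minimality gives ii), as in Theorem \ref{T:set}. The first assertion follows from Lemma \ref{L:transfer} and (\ref{scale}). The second follows as in Theorem \ref{T:wald}.
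\end{proof}

\begin{corollary}\label{C:pois}
In the model of Theorem \ref{T:pois}, let $m(\beta_0)=0$ and $M^TJ^{-1}U\ne\{0\}$, as is the case when testing the value of $\beta_k$. The worst-case level with $q_n$ outliers tends to $\alpha_0$ if and only if $q_n=o\{(\sqrt n/\log n)^\alpha\}$. It tends to one if $q_n(\log n/\sqrt n)^\alpha\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{T:protect} and Lemma \ref{L:pois}, since $V=\{0\}$. In Theorem \ref{T:pois}, the limiting level exceeds $\alpha_0$ for every $\tau>0$ and equals one for large $\tau$. The other statements follow by monotonicity in $q_n$, passing to subsequences where necessary.
\end{proof}

\section{Conclusion and discussions\label{sec6}}

The influence function describes these Wald-type tests correctly under any fixed contaminating distribution, apart from a null set of parameter values. It does not describe their worst case, which is governed by the reach of the loss and by the subspace $V$. For unprotected hypotheses, one outlier changes the limiting level. Protected hypotheses tolerate $o(\sqrt n)$ outliers in the normal and logistic models. For the slope in Poisson regression with one unrestricted covariate, the threshold is $(\sqrt n/\log n)^\alpha$. Corollary \ref{C:correct} gives an exact asymptotic calibration when a fixed bound on the number of outliers is available. Downweighting leverage points, as in Cantoni and Ronchetti (2001), is the classical alternative, and our negative results do not apply to estimators weighted in this way.

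The results are asymptotic and concern global minimizers over a compact set of fixed dimension. We have not examined their finite-sample accuracy. Condition (C2) excludes models with unbounded loss, such as gamma regression with logarithmic link. In the logistic and Poisson models, the worst-case limits require some unrestricted covariate to have a nonzero coefficient, although Theorem \ref{T:ae} does not. The worst-case law at the remaining parameter values, and the law at the critical number of outliers for protected hypotheses with $V\ne\{0\}$, are left open.

\end{document}
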